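\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\A{\mathcal{A}}
\def\E{\mathcal{E}}
\def\J{\mathcal{J}}
\def\Len{\mathcal{L}}
\def\DC{{}^C\!D_\gamma}
\def\Dv{\mathsf{D}}
\def\e{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Op}{Op}

\begin{document}

\title{Solution of Dido's problem for the combined Caputo derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dido's problem asks for the largest area enclosed by a curve of given length. We solve it when length is measured by the $L^{1/\alpha}(\R)$ norm of a combined Caputo derivative of order $\alpha\in(1/2,1)$: we find the sharp constant and all maximizers. For the left derivative, the optimal curve is $x_1^2+x_2^2=x_1^{1-\alpha}x_2^{\alpha}$. The solution comes from a family of sharp inequalities for fractional integrals, which contains Lieb's inequality on the line and extends it to indefinite forms. For a variable order, we obtain the exact asymptotics of the maximal area at small and at large length.
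\end{abstract}

\section{Introduction}

Fractional derivatives describe processes whose evolution depends on their whole history. A left derivative looks at the past and a right derivative at the future, and the combined Caputo derivative of Malinowska and Torres \cite{MT} is a weighted sum of the two. The order may also change along the process (see, e.g., \cite{SR}). An extensive calculus of variations has been built on these operators \cite{book}.

Isoperimetric problems have a central place in this calculus. Multiplier rules were obtained for fixed order in \cite{AFT,MT} and, for the combined derivative of variable order, by Tavares, Almeida and Torres \cite{TAT}. Such rules are necessary conditions. They do not tell whether an optimum exists or what it is, and the examples of \cite{TAT} are arranged so that a function chosen beforehand satisfies them. To our knowledge, the question that gave the subject its name has not been answered for these derivatives: \emph{which closed curve of given fractional length encloses the largest area?} (The sharp inequalities of \cite{FI,LYYYZ} concern a different functional, the fractional perimeter of a set.)

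Our goal is to answer this question. For $1/2<\alpha<1$, we prove that the signed area of a closed plane curve $z$ satisfies
\begin{equation}
\label{eq:intro}
\A(z)\le
\frac{(2\pi)^{1-2\alpha}\,\Gamma(\frac32-\alpha)}
{2\,\Gamma(\frac12+\alpha)\,(\gamma_1^2+\gamma_2^2+2\gamma_1\gamma_2\cos\pi\alpha)}
\left(\int_\R\big|\DC^\alpha z(t)\big|^{1/\alpha}dt\right)^{2\alpha},
\end{equation}
where $\gamma_1,\gamma_2$ are the weights of the left and right derivatives. Equality holds for one elementary curve, unique up to the obvious symmetries.

Inequality \eqref{eq:intro} amounts to a sharp Hardy--Littlewood--Sobolev inequality for complex functions and the \emph{odd} kernel $\sgn(t-s)|t-s|^{2\alpha-2}$. For the even kernel, the sharp constant is due to Lieb \cite{Lieb}. His proof uses the positivity of the kernel, and that of Frank and Lieb \cite{FL} uses its positive definiteness. The odd kernel has neither property. We treat a one-parameter family of kernels that contains both. Three members of the family were known: Lieb's, and two contractive inequalities for analytic functions \cite{Kulikov,BKSZ} (see also \cite{Llinares}). We have not found the others in the literature. The odd kernel also settles, for the circle, the fractional spinorial Yamabe problem formulated by Maalaoui \cite{Maalaoui}.

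Two classical ideas guide the proof. As in Hurwitz's proof of the isoperimetric inequality \cite{Hurwitz}, we do Fourier analysis in the arc length, here the fractional one. As in the eigenvalue estimates of Hijazi and B\"ar \cite{Hijazi,Bar}, we dominate an indefinite form by a scalar one. The new ingredients are an exact decomposition of the kernel (Lemma~\ref{lem:dec}) and a reduction of the scalar form to the Hilbert transform (Lemma~\ref{lem:hilbert}).

The paper proceeds as follows. Section~\ref{sec:FC} contains the definitions and three lemmas. In Section~\ref{sec:Iso} we solve two isoperimetric problems, the second being Dido's, and give an example. Section~\ref{sec:Var} deals with a variable order.

\section{Fractional calculus on the real line}
\label{sec:FC}

Throughout, $1/2<\alpha<1$, $p=1/\alpha$, $\lambda=2-2\alpha\in(0,1)$, and $\gamma=(\gamma_1,\gamma_2)\in[0,1]^2$ is nonzero. Functions are complex valued, $\hat f(\xi)=\int e^{-i\xi t}f(t)\,dt$, and $(c)_n=\Gamma(c+n)/\Gamma(c)$.

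\begin{definition}[Fractional integrals]
For $0<\nu<1$, the left and right integrals of order $\nu$ are
$$
I_\pm^\nu f(t)=\frac1{\Gamma(\nu)}\int_0^\infty u^{\nu-1}f(t\mp u)\,du .
$$
\end{definition}

For $f\in L^1(\R)$ we have, in the sense of tempered distributions,
\begin{equation}
\label{eq:FI}
\widehat{I_\pm^\nu f}=(\pm i\xi)^{-\nu}\hat f .
\end{equation}
This follows by inserting $e^{-\e u}$ in the kernel and letting $\e\to0$; see also \cite[\S7]{SKM}.

\begin{definition}[Combined Caputo derivative]
A \emph{loop} is a locally absolutely continuous $z:\R\to\C$ with $z'\in L^1(\R)$ and $z(\pm\infty)=0$. Its combined Caputo derivative is
$$
\DC^\alpha z=\gamma_1 I_+^{1-\alpha}z'-\gamma_2 I_-^{1-\alpha}z' .
$$
\end{definition}

If $z$ vanishes outside $[a,b]$, this agrees on $[a,b]$ with the derivative of \cite{MT,TAT}. For a loop we write $\hat z=\widehat{z'}/(i\xi)$. By \eqref{eq:FI}, the Fourier transform of $\DC^\alpha z$ is $M_\alpha\hat z$, where
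\begin{equation}
\label{eq:M}
M_\alpha(\xi)=\gamma_1(i\xi)^\alpha+\gamma_2(-i\xi)^\alpha,\qquad
|M_\alpha(\xi)|=\kappa_\alpha|\xi|^\alpha,\qquad
\kappa_\alpha^2=\gamma_1^2+\gamma_2^2+2\gamma_1\gamma_2\cos\pi\alpha>0 .
\end{equation}
For Schwartz functions, integration by parts gives Marchaud's formula
\begin{equation}
\label{eq:Mar}
\DC^\alpha z(t)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty
\frac{\gamma_1\big(z(t)-z(t-u)\big)+\gamma_2\big(z(t)-z(t+u)\big)}{u^{1+\alpha}}\,du .
\end{equation}

We use the following classical estimate, without any information on its constant.

\begin{theorem}[See Theorem 4.3 of \cite{LL}]
\label{thm:HLS}
If $\mu,\nu\in(0,1)$ and $\mu+\nu>1$, then
$$
\iint|f(s)|\,|g(t)|\,|t-s|^{\mu+\nu-2}\,ds\,dt\le C_{\mu,\nu}\|f\|_{1/\mu}\|g\|_{1/\nu}.
$$
\end{theorem}

In particular, for every real $\tau$, the quadratic form
$$
\J_\tau(f)=\re\iint_{s<t}e^{-i\pi\tau}\,\frac{\overline{f(s)}f(t)}{(t-s)^{\lambda}}\,ds\,dt
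=\Gamma(2\alpha-1)\re\Big(e^{-i\pi\tau}\int_\R f\,\overline{I_+^{2\alpha-1}f}\,dt\Big)
$$
is absolutely convergent and continuous on $L^p(\R)$.

\begin{lemma}
\label{lem:fourier}
For $f\in L^p(\R)$, the function $|\xi|^{1-2\alpha}|\hat f|^2$ is integrable and
\begin{equation}
\label{eq:Jfourier}
\J_\tau(f)=\frac{\Gamma(2\alpha-1)}{2\pi}\int_\R\sin\big(\pi\alpha-\pi\tau\sgn\xi\big)\,|\xi|^{1-2\alpha}|\hat f(\xi)|^2\,d\xi .
\end{equation}
Consequently, $\J_\tau\le0$ for $\alpha\le|\tau|\le1$.
\end{lemma}

\begin{proof}
For Schwartz functions, \eqref{eq:Jfourier} follows from \eqref{eq:FI}. The case $\tau=0$ and Theorem~\ref{thm:HLS} give $\int|\xi|^{1-2\alpha}|\hat f|^2\le C\|f\|_p^2$, so the formula extends to $L^p$ by density. For $\alpha\le|\tau|\le1$, both numbers $\sin\pi(\alpha\pm\tau)$ are nonpositive.
\end{proof}

Put $S(x)=2\sin(x/2)$ for $0\le x\le2\pi$. Cauchy's beta integral \cite[5.12.5]{DLMF} states that, for every real $\tau$,
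\begin{equation}
\label{eq:h}
\frac1{2\pi}\int_0^{2\pi}e^{i\tau(x-\pi)}S(x)^{-\lambda}\,dx
=h(\tau):=\frac{\Gamma(2\alpha-1)}{\Gamma(\alpha+\tau)\Gamma(\alpha-\tau)} .
\end{equation}
The function $h$ is positive on $(-\alpha,\alpha)$ and vanishes at $\alpha,\alpha+1,\alpha+2,\dots$

Fix $0\le\tau<\alpha$. Let $\mathsf m$ be the probability measure on $(0,1)$ with density proportional to $r^{\tau-\alpha}(1-r)^{2\alpha-2}$. Its moments are
\begin{equation}
\label{eq:mom}
\int_0^1r^n\,d\mathsf m(r)=\frac{(\tau+1-\alpha)_n}{(\tau+\alpha)_n}=(-1)^n\frac{h(\tau+n)}{h(\tau)},\qquad n\ge0 .
\end{equation}
We average the Poisson kernel with respect to this measure:
$$
W(x)=\int_0^1P_r(x)\,d\mathsf m(r),\qquad
P_r(x)=\frac{1-r^2}{1-2r\cos x+r^2}=\sum_{n\in\mathbb Z}r^{|n|}e^{inx}.
$$
The function $W$ is positive and continuous on $(0,2\pi)$, has mean value $1$, and satisfies $W(2\pi-x)=W(x)$.

\begin{lemma}
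\label{lem:dec}
For $0\le\tau<\alpha$ there are numbers $a_n\ge0$, with $\sum a_n<\infty$, such that
\begin{equation}
\label{eq:dec}
e^{i\tau(x-\pi)}=h(\tau)\,S(x)^\lambda\,W(x)+e^{-i\pi\alpha}\sum_{n=0}^\infty a_ne^{i(n+\alpha)x},\qquad 0<x<2\pi .
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu_n=n+\alpha$ and
$$
A=\frac{\Gamma(2\alpha)}{\Gamma(\alpha+\tau)\Gamma(\alpha-\tau)},\qquad
a_n=\frac{2\tau A}{\nu_n^2-\tau^2}\,\frac{(2\alpha)_n}{n!},\qquad
\Phi(y)=\sum_{n=0}^\infty(-1)^na_ne^{i\nu_ny}.
$$
Then $a_n\ge0$ and $a_n=O(n^{2\alpha-3})$. Hence $\Phi$ is continuous for $\im y\ge0$ and holomorphic for $\im y>0$. The last term of \eqref{eq:dec} is $\Phi(x-\pi)$.

We first show that $\im\Phi(y)=\sin\tau y$ on $(-\pi,\pi)$. For $\im y>0$ and $|\re y|<\pi$, the binomial series gives
$$
\Phi''+\tau^2\Phi=-2\tau A\,e^{i\alpha y}(1+e^{iy})^{-2\alpha}=-2\tau A\,\big(2\cos(y/2)\big)^{-2\alpha}.
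$$
The right-hand side is holomorphic in the whole strip $|\re y|<\pi$ and real on $(-\pi,\pi)$. Thus $\Phi$ continues to the strip as a solution of this equation, and $u=\im\Phi$ satisfies $u''+\tau^2u=0$ on $(-\pi,\pi)$, with $u(0)=0$. For $v>0$ and $q=e^{-v}$,
$$
\Phi'(iv)=i\tau A\sum_{n=0}^\infty(-1)^n\frac{(2\alpha)_n}{n!}
\Big(\frac{q^{\nu_n}}{\nu_n+\tau}+\frac{q^{\nu_n}}{\nu_n-\tau}\Big)
=i\tau A\sum_\pm q^{\mp\tau}\int_0^q\frac{r^{\alpha\pm\tau-1}}{(1+r)^{2\alpha}}\,dr .
$$
Let $v\to0$ and substitute $r\mapsto1/r$ in the integral with the lower sign. The last sum tends to $\int_0^\infty r^{\alpha+\tau-1}(1+r)^{-2\alpha}dr=1/A$. Therefore $u'(0)=\tau$, and $u(y)=\sin\tau y$.

It follows that the bounded continuous function $m(x)=e^{i\tau(x-\pi)}-\Phi(x-\pi)$ is real on $(0,2\pi)$. By \eqref{eq:h}, for $n\ge0$,
$$
\frac1{2\pi}\int_0^{2\pi}m\,S^{-\lambda}e^{inx}\,dx
=(-1)^n\Big(h(\tau+n)-\sum_{k=0}^\infty(-1)^ka_k\,h(\alpha+k+n)\Big)=(-1)^nh(\tau+n).
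$$
By \eqref{eq:mom}, this is the corresponding Fourier coefficient of $h(\tau)W$. Since $mS^{-\lambda}$ and $h(\tau)W$ are real, their coefficients also agree for $n<0$. Both are integrable and continuous on $(0,2\pi)$, so they are equal.
\end{proof}

\begin{lemma}
\label{lem:hilbert}
Let $\rho\ge0$, $\int_\R\rho=2\pi$, and $\theta(t)=\int_{-\infty}^t\rho$. For $s<t$ write $x=\theta(t)-\theta(s)$. Then
$$
\iint_{s<t}\rho(s)\rho(t)\,W(x)\,ds\,dt=2\pi^2,\qquad
\iint_{s<t}\frac{\sqrt{\rho(s)\rho(t)}}{t-s}\,S(x)W(x)\,ds\,dt\le2\pi^2 .
$$
\end{lemma}

\begin{proof}
The map $\theta$ sends the measure $\rho\,dt$ to Lebesgue measure on $(0,2\pi)$. In particular, $0<x<2\pi$ for almost every pair $s<t$ with $\rho(s)\rho(t)>0$. The first integral equals $\int_0^{2\pi}(2\pi-x)W(x)\,dx$, which is $\pi\int_0^{2\pi}W=2\pi^2$ by symmetry.

For the second, let $k_\e(u)=(e^{-\e u}-e^{-u/\e})/u$, $0<\e<1$. This function is positive and integrable on $(0,\infty)$, and increases to $1/u$ as $\e\downarrow0$. For $g\in L^2(\R)$, Plancherel's theorem gives
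$$
\iint_{s<t}k_\e(t-s)\im\big(\overline{g(s)}g(t)\big)\,ds\,dt
=\frac1{2\pi}\int_\R\Big(\arctan\frac\xi\e-\arctan\e\xi\Big)|\hat g|^2\,d\xi\le\frac\pi2\|g\|_2^2 .
$$
Taking $g=\sqrt\rho\,e^{i(n+1/2)\theta}$, we obtain
$$
\iint_{s<t}k_\e(t-s)\sqrt{\rho(s)\rho(t)}\,\sin\big((n+\tfrac12)x\big)\,ds\,dt\le\pi^2 .
$$
For each $r\in(0,1)$ we have the uniformly convergent expansion
$$
S(x)P_r(x)=2(1-r)\sum_{n=0}^\infty r^n\sin\big((n+\tfrac12)x\big),
$$
whose coefficients are positive with sum $2$. Hence $\iint_{s<t}k_\e(t-s)\sqrt{\rho(s)\rho(t)}\,S(x)P_r(x)\,ds\,dt\le2\pi^2$. This integrand is nonnegative, so we may let $\e\downarrow0$ and then integrate with respect to $\mathsf m$.
\end{proof}

\section{Fractional isoperimetric problems}
\label{sec:Iso}

\subsection{Problem I}

The first problem is to maximize $\J_\tau(f)$ subject to the constraint $\int_\R|f|^p\,dt=1$. Equivalently, we ask how far the numerical range of $I_+^{2\alpha-1}:L^p\to L^{p/(p-1)}$ extends in each direction of the complex plane. By Lemma~\ref{lem:fourier}, positive values can occur only in the directions with $|\tau|<\alpha$, and the form is indefinite when $1-\alpha<|\tau|<\alpha$. Define
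$$
f_\tau(t)=(1+t^2)^{-\alpha}\,e^{2i\tau\arctan t}.
$$

\begin{theorem}
\label{thm:main}
Let $1/2<\alpha<1$ and $|\tau|<\alpha$. For every $f\in L^{1/\alpha}(\R)$,
\begin{equation}
\label{eq:main}
\J_\tau(f)\le\frac{\pi(2\pi)^{1-2\alpha}\,\Gamma(2\alpha-1)}{\Gamma(\alpha+\tau)\Gamma(\alpha-\tau)}\,\|f\|_{1/\alpha}^2 .
\end{equation}
Equality holds if and only if $f(t)=c\,f_\tau((t-t_0)/r)$ a.e., with $c\in\C$, $t_0\in\R$ and $r>0$.
\end{theorem}

\begin{proof}
Since $\J_{-\tau}(f)=\J_\tau(\bar f)$, we may assume $\tau\ge0$. Normalize $f$ so that $\rho=|f|^p$ has integral $2\pi$. Then \eqref{eq:main} reads $\J_\tau(f)\le2\pi^2h(\tau)$. Let $\theta$ and $x$ be as in Lemma~\ref{lem:hilbert}, and put $F=e^{-i\tau\theta}f$, so that
$$
e^{-i\pi\tau}\,\overline{f(s)}f(t)=e^{i\tau(x-\pi)}\,\overline{F(s)}F(t).
$$
We insert \eqref{eq:dec} and integrate term by term, as Theorem~\ref{thm:HLS} and $\sum a_n<\infty$ allow:
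$$
\J_\tau(f)=h(\tau)\iint_{s<t}W(x)\,\frac{S(x)^\lambda}{(t-s)^\lambda}\re\big(\overline{F(s)}F(t)\big)\,ds\,dt
+\sum_{n=0}^\infty a_n\,\J_\alpha\big(e^{i(n+\alpha)\theta}F\big).
$$
Every term of the series is nonpositive, by Lemma~\ref{lem:fourier}. Let $\Omega=\{\rho>0\}$ and, for $s<t$ in $\Omega$, set
$$
X=\frac{S(x)}{(t-s)\sqrt{\rho(s)\rho(t)}} .
$$
The next integrals are taken over these pairs. We use $|F|=\rho^{1-\lambda/2}$, then the concavity of $X^\lambda$, and then Lemma~\ref{lem:hilbert}:
\begin{align}
\J_\tau(f)&\le h(\tau)\iint\rho(s)\rho(t)\,W(x)\,X^\lambda\,ds\,dt\label{eq:step1}\\
&\le h(\tau)\iint\rho(s)\rho(t)\,W(x)\,(\lambda X+1-\lambda)\,ds\,dt\label{eq:step2}\\
&\le2\pi^2h(\tau).\notag
\end{align}
This proves the inequality.

Suppose that equality holds. Since $W>0$, equality in \eqref{eq:step1} forces $\overline{F(s)}F(t)\ge0$ for almost every pair. Hence $f=c\,\rho^\alpha e^{i\tau\theta}$ with $|c|=1$. Equality in \eqref{eq:step2} forces $X=1$ for almost every pair in $\Omega$. In terms of $u=\rho^{-1/2}\cos(\theta/2)$ and $v=\rho^{-1/2}\sin(\theta/2)$, this says that
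\begin{equation}
\label{eq:det}
t-s=2\big(u(s)v(t)-v(s)u(t)\big)\quad\text{for a.e. }(s,t)\in\Omega^2 .
\end{equation}
Choose two values of $s$ for which \eqref{eq:det} holds for a.e.\ $t\in\Omega$ and for which the values $\theta(s)\in(0,2\pi)$ are different. The two vectors $(u(s),v(s))$ are independent, so $u$ and $v$ agree a.e.\ on $\Omega$ with affine functions, which we denote by the same letters. Then \eqref{eq:det} holds identically, and $uv'-u'v=1/2$. Thus $u^2+v^2$ is a positive polynomial of degree two, and
$$
\int_\R\frac{dt}{u^2+v^2}=2\int_\R\frac{uv'-u'v}{u^2+v^2}\,dt=2\pi=\int_\Omega\rho\,dt .
$$
As $\rho=1/(u^2+v^2)$ a.e.\ on $\Omega$, the set $\Omega$ has full measure. Therefore
\begin{equation}
\label{eq:poisson}
\rho(t)=\frac{2r}{r^2+(t-t_0)^2},\qquad\theta(t)=\pi+2\arctan\frac{t-t_0}r
\end{equation}
for some $r>0$ and $t_0\in\R$, and $f$ has the stated form.

Conversely, \eqref{eq:poisson} gives $X\equiv1$. For $f=\rho^\alpha e^{i\tau\theta}$, a change of variables and \eqref{eq:h} then yield
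$$
\J_\tau(f)=\int_0^{2\pi}(2\pi-x)\cos\big(\tau(x-\pi)\big)S(x)^{-\lambda}\,dx=2\pi^2h(\tau).\qedhere
$$
\end{proof}

The relation with earlier inequalities is best seen on the circle.

\begin{corollary}
\label{cor:circle}
Let $|\tau|<\alpha$ and $w_n=(-1)^nh(\tau+n)/h(\tau)$ for $n\in\mathbb Z$. Every trigonometric polynomial $G=\sum G_ne^{in\theta}$ satisfies
$$
\sum_{n\in\mathbb Z}w_n|G_n|^2\le\Big(\frac1{2\pi}\int_0^{2\pi}|G|^p\,d\theta\Big)^{2/p}.
$$
\end{corollary}

\begin{proof}
Apply \eqref{eq:main} to $f=\rho^\alpha e^{i\tau\theta}G(\theta)$, with $\rho$ and $\theta$ as in \eqref{eq:poisson}. The kernel $k(x)=e^{i\tau(x-\pi)}S(x)^{-\lambda}$ satisfies $k(2\pi-x)=\overline{k(x)}$. Extending it periodically and using \eqref{eq:h}, we get
$$
\J_\tau(f)=\frac12\int_0^{2\pi}\!\!\int_0^{2\pi}k(\theta'-\theta)\,\overline{G(\theta)}G(\theta')\,d\theta\,d\theta'
=2\pi^2h(\tau)\sum_nw_n|G_n|^2 .\qedhere
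$$
\end{proof}

\begin{remark}
Four values of $\tau$ deserve mention.
\begin{itemize}
\item For $\tau=0$ we recover Lieb's inequality \cite{Lieb} in dimension one.
\item For $\tau=1-\alpha$ we have $w_n=0$ if $n<0$, and $w_n=(2-2\alpha)_n/n!$ if $n\ge0$. This is the dual of the contractive Dirichlet--Hardy inequality of \cite{BKSZ}, which refines that of \cite{Llinares}.
\item For analytic $G$ and $\tau\uparrow\alpha$ we have $w_n\to n!/(2/p)_n$. This is Kulikov's inequality \cite{Kulikov} for $1<p<2$.
\item For $\tau=1/2$ the numbers $1/w_n$ are proportional to the eigenvalues $\sgn(k)\,\Gamma(|k|+\alpha)/\Gamma(|k|+1-\alpha)$, $k=n+1/2$, of the conformal fractional Dirac operator of order $2\alpha-1$ on the circle. So the ``bubbles'' of \cite[Example 2.1]{Maalaoui} are optimal in dimension one.
\end{itemize}
\end{remark}

\subsection{Problem II}

We now turn to Dido's problem. The signed area and the fractional length of a loop $z=x_1+ix_2$ are
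$$
\A(z)=\frac12\int_\R(x_1x_2'-x_2x_1')\,dt,\qquad
\Len(z)=\Big(\int_\R\big|\DC^\alpha z\big|^{1/\alpha}dt\Big)^\alpha .
$$
The problem is to maximize $\A$ when $\Len$ is given. Define
$$
K(\alpha)=\frac{(2\pi)^{1-2\alpha}\,\Gamma(\frac32-\alpha)}{2\kappa_\alpha^2\,\Gamma(\frac12+\alpha)},
$$
and let $z_*$ be the loop
\begin{equation}
\label{eq:zstar}
z_*(t)=e^{i\omega}\big(\gamma_1\sin^\alpha\omega\,\cos^{1-\alpha}\omega+i\gamma_2\cos^\alpha\omega\,\sin^{1-\alpha}\omega\big),
\qquad t=-\cot2\omega,\quad0<\omega<\frac\pi2 .
\end{equation}

\begin{theorem}
\label{thm:dido}
Let $1/2<\alpha<1$. Every loop satisfies
$$
\A(z)\le K(\alpha)\,\Len(z)^2 ,
$$
with equality if and only if $z(t)=c\,z_*((t-t_0)/r)$ for some $c\in\C$, $t_0\in\R$ and $r>0$. The constant cannot be lowered for $z\in C_c^\infty(\R)$.
\end{theorem}

\begin{proof}
We may assume that $f=\DC^\alpha z$ belongs to $L^p$. By \eqref{eq:M} and Lemma~\ref{lem:fourier}, $\int|\xi||\hat z|^2<\infty$. We claim that
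\begin{equation}
\label{eq:area}
\A(z)=\frac12\iint_{s<t}\im\big(\overline{z'(s)}z'(t)\big)\,ds\,dt=\frac1{4\pi}\int_\R\xi\,|\hat z|^2\,d\xi .
\end{equation}
The first equality is the definition. For the second, let $g$ be a Gaussian mollification of $z'$. Plancherel's theorem gives
$$
\frac12\iint_{s<t}e^{-\e(t-s)}\im\big(\overline{g(s)}g(t)\big)\,ds\,dt=\frac1{4\pi}\int_\R\frac{\xi\,|\hat g|^2}{\xi^2+\e^2}\,d\xi .
$$
We let $\e\to0$ and remove the mollification, using $g\to z'$ in $L^1$ on the left and dominated convergence on the right.

Comparing \eqref{eq:area} with \eqref{eq:Jfourier}, we find that
\begin{equation}
\label{eq:AJ}
\A(z)=c(\alpha)\,\J_{1/2}(f),\qquad c(\alpha)=\frac1{2\kappa_\alpha^2\,\Gamma(2\alpha-1)\,|\cos\pi\alpha|} .
\end{equation}
Since $\Gamma(\alpha-\frac12)\Gamma(\frac32-\alpha)=\pi/|\cos\pi\alpha|$, the product of $c(\alpha)$ and the constant in \eqref{eq:main} for $\tau=1/2$ is $K(\alpha)$. This proves the inequality. Equality holds exactly when $f$ is a multiple of a translated and dilated copy of $f_{1/2}$.

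A loop is determined by its derivative $f$, because $M_\alpha(\xi)\ne0$ for $\xi\ne0$. So it remains to show that $\DC^\alpha z_*$ is a nonzero multiple of $f_{1/2}$. Let $g=if_{1/2}\in L^1$. If $s=-\cot\vartheta$ with $0<\vartheta<\pi$, then $g(s)=\sin^{2\alpha}\vartheta\,e^{i\vartheta}$. For $t=-\cot2\omega$, this substitution gives
$$
I_+^\alpha g(t)=\frac{\sin^{1-\alpha}2\omega}{\Gamma(\alpha)}\int_0^{2\omega}\big(\sin\vartheta\,\sin(2\omega-\vartheta)\big)^{\alpha-1}e^{i\vartheta}\,d\vartheta .
$$
With $\vartheta=\omega+u$, the integral becomes
$$
e^{i\omega}\int_{-\omega}^{\omega}(\sin^2\omega-\sin^2u)^{\alpha-1}\cos u\,du
=e^{i\omega}\sin^{2\alpha-1}\omega\,\frac{\sqrt\pi\,\Gamma(\alpha)}{\Gamma(\alpha+\frac12)} .
$$
Hence
\begin{equation}
\label{eq:Ig}
I_+^\alpha g(t)=d_\alpha\,e^{i\omega}\sin^\alpha\omega\,\cos^{1-\alpha}\omega,\qquad
d_\alpha=\frac{2^{1-\alpha}\sqrt\pi}{\Gamma(\alpha+\frac12)} .
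\end{equation}
From $g(-t)=-\overline{g(t)}$ we get $I_-^\alpha g(t)=-\overline{I_+^\alpha g(-t)}=i\,d_\alpha\,e^{i\omega}\cos^\alpha\omega\,\sin^{1-\alpha}\omega$. Thus $d_\alpha z_*=\gamma_1I_+^\alpha g+\gamma_2I_-^\alpha g$. Now
\begin{equation}
\label{eq:inv}
M_\alpha(\xi)\big(\gamma_1(i\xi)^{-\alpha}+\gamma_2(-i\xi)^{-\alpha}\big)=\kappa_\alpha^2 ,
\end{equation}
and so \eqref{eq:FI} yields $d_\alpha\,\DC^\alpha z_*=\kappa_\alpha^2\,g$, as required.

Finally, the functions whose Fourier transform lies in $C_c^\infty(\R\setminus\{0\})$ are dense in $L^p$, and $\DC^\alpha$ maps this class onto itself. By \eqref{eq:Mar}, $\DC^\alpha$ is bounded from $W^{1,p}$ to $L^p$. Hence the image of $C_c^\infty(\R)$ is dense in $L^p$, and the last assertion follows from \eqref{eq:AJ}.
\end{proof}

\begin{remark}
The exponent $1/\alpha$ is forced, since $\A$ is invariant under dilations of time. No such inequality holds for $\alpha<1/2$: if $0\ne w\in C_c^\infty$ is real, the loop $we^{iNt}$ has area $N\|w\|_2^2/2$, while its length is $O(N^\alpha)$ by \eqref{eq:Mar}. For $\alpha=1/2$ the inequality is immediate from \eqref{eq:area}.
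\end{remark}

The other values of $\tau$ compare the length with both the area and the Douglas energy
$$
\E(z)=\frac1{4\pi}\iint_{\R^2}\frac{|z(t)-z(s)|^2}{(t-s)^2}\,ds\,dt=\frac1{4\pi}\int_\R|\xi|\,|\hat z|^2\,d\xi .
$$

\begin{theorem}
\label{thm:douglas}
Let $|\tau|<\alpha$. Every loop of finite length satisfies
$$
\sin(\pi\alpha)\cos(\pi\tau)\,\E(z)+|\cos\pi\alpha|\sin(\pi\tau)\,\A(z)
\le\frac{(2\pi)^{2-2\alpha}}{4\kappa_\alpha^2\,\Gamma(\alpha+\tau)\Gamma(\alpha-\tau)}\,\Len(z)^2 .
$$
Equality holds exactly for the multiples of translated and dilated copies of $z_\tau=\gamma_1I_+^\alpha f_\tau+\gamma_2I_-^\alpha f_\tau$.
\end{theorem}

\begin{proof}
By \eqref{eq:Jfourier} and \eqref{eq:area}, the left-hand side equals $\J_\tau(\DC^\alpha z)/(2\kappa_\alpha^2\Gamma(2\alpha-1))$. In view of Theorem~\ref{thm:main} and \eqref{eq:inv}, we need only check that $z_\tau$ is a loop. We have $f_\tau=O(|s|^{-2\alpha})$, $f_\tau'=O(|s|^{-2\alpha-1})$ and $\int f_\tau'=0$. Split the convolutions at $|s|=|t|/2$, and in the inner part of $I_\pm^\alpha f_\tau'$ subtract the value of the kernel at $s=0$. This gives $z_\tau=O(|t|^{\alpha-1})$ and $z_\tau'=O(|t|^{\alpha-2})$.
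\end{proof}

\subsection{An example}

Take the left derivative, $\gamma=(1,0)$. By \eqref{eq:zstar}, the optimal curve is the petal
$$
x_1^2+x_2^2=x_1^{1-\alpha}x_2^\alpha,\qquad x_1,x_2\ge0 .
$$
The constant can be checked directly. The loop \eqref{eq:Ig} has squared length $\pi^{2\alpha}$, and its area, computed in polar coordinates, is
$$
\frac{d_\alpha^2}2\int_0^{\pi/2}\sin^{2\alpha}\omega\,\cos^{2-2\alpha}\omega\,d\omega
=\frac{\pi\,\Gamma(\frac32-\alpha)}{4^\alpha\,\Gamma(\frac12+\alpha)}=K(\alpha)\,\pi^{2\alpha}.
$$
As $\alpha\downarrow1/2$, the petal tends to one loop of Bernoulli's lemniscate $(x_1^2+x_2^2)^2=x_1x_2$. As $\alpha\uparrow1$, it tends to the boundary of a half-disc, and $K(\alpha)\to1/(2\pi)$. This is the constant of Dido's original problem, in which the shoreline is free, and it is twice the classical constant for closed curves. The straight side is traced ever more slowly, since $|z_*(t)|$ decays like $t^{\alpha-1}$ as $t\to+\infty$, and in the limit it costs no length.

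\section{Variable order}
\label{sec:Var}

Let $\sigma:[a,b]\to(1/2,1)$ be smooth, and let $J\subset(a,b)$ be a compact interval of positive length. Denote by $U$ the set of smooth loops supported in $J$. For $z\in U$ put
$$
\Dv z(t)=\big(\DC^{\sigma(t)}z\big)(t),\qquad t\in[a,b].
$$
This is the combined derivative of \cite{TAT} with orders $\alpha(t,s)=\sigma(t)$ and $\beta(t,s)=\sigma(s)$. We study the maximal area
$$
\mathcal I(\ell)=\sup\Big\{\A(z):\ z\in U,\ \int_a^b|\Dv z(t)|^{1/\sigma(t)}\,dt\le\ell\Big\},\qquad\ell>0 .
$$
Write $\sigma_-$ and $\sigma_+$ for the minimum and the maximum of $\sigma$ on $[a,b]$. Constants $C$ depend only on $\sigma$, $\gamma$ and the two intervals. The next lemma transfers Theorem~\ref{thm:main} to this setting.

\begin{lemma}
\label{lem:var}
Let $\sigma_*\in[\sigma_-,\sigma_+]$ and $\eta=|\sigma-\sigma_*|$. If $z\in U$ and $\int_a^b|\Dv z|^{1/\sigma}\le1$, then
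$$
\A(z)\le K(\sigma_*)+C\Big(\int_a^b\eta\,|\Dv z|^{1/\sigma}\,dt\Big)^{1/2}+C\|\Dv z\|_{L^1(a,b)}^2 .
$$
\end{lemma}

\begin{proof}
Fix $1/2<\mu_1<\sigma_-$ and $\sigma_+<\mu_2<1$. Extend $\sigma$ smoothly to $\R$, constant near infinity and with values in $(\mu_1,\mu_2)$. For a function $m(t)$ that is smooth and constant near infinity, let $\Sigma^m$ be the class of symbols with
$$
|\partial_t^j\partial_\xi^kq(t,\xi)|\le C_{j,k,\e}(1+|\xi|)^{m(t)-k+\e}\quad\text{for all }j,k\ge0\text{ and }\e>0 .
$$
Such classes go back to \cite{UB}. They are contained in the usual classes $S^{\sup m+\e}_{1,0}$. The expansions for adjoints and products \cite[Theorems 18.1.7 and 18.1.8]{Hor}, carried to sufficiently many terms, show that for $q\in\Sigma^m$ and $q'\in\Sigma^{m'}$,
\begin{equation}
\label{eq:calc}
\Op(q)^*-\Op(\bar q)\in\Op\Sigma^{m-1},\qquad
\Op(q)\Op(q')-\Op(qq')\in\Op\Sigma^{m+m'-1}.
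\end{equation}
We also use that a symbol in $S^d_{1,0}$ defines a bounded operator from $H^k$ to $H^{k-d}$ for all real $k$.

Choose $\psi\in C_c^\infty(a,b)$ with $0\le\psi\le1$ and $\psi=1$ near $J$. Choose a smooth real function $\chi(\xi)$ equal to $0$ near the origin and to $1$ for $|\xi|\ge1$. With $M=M_{\sigma(t)}(\xi)$, define
$$
P=\Op(\psi\chi M),\quad T=\Op\big(\psi(1-\chi)M\big),\quad N=\Op(\chi/M),\quad Q=\Op\big(\chi\xi/|M|^2\big).
$$
The symbols of $P$, $N$ and $Q$ belong to $\Sigma^\sigma$, $\Sigma^{-\sigma}$ and $\Sigma^{1-2\sigma}$. The operator $T$ maps $H^{-k}$ boundedly into $H^k$ for every $k$. Let $g=\psi\,\Dv z=(P+T)z$.

\emph{Step 1.} We show that, with $\e=\mu_1-1/2$,
\begin{equation}
\label{eq:apriori}
\|z\|_{H^\e}\le C\|g\|_1\qquad\text{for all }z\in U .
\end{equation}
By \eqref{eq:calc}, $NP-\psi\in\Op\Sigma^{-1}$. Hence every $z\in L^2$ supported in $J$ satisfies $z=N(P+T)z+Rz$, where $R$ maps $H^k$ boundedly into $H^{k+1/2}$ for all $k$. The order of $N$ is less than $-\mu_1$, and $L^1\subset H^k$ for $k<-1/2$. Therefore $\|z\|_{H^\e}\le C\|g\|_1+C\|z\|_2$ on $U$.

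If \eqref{eq:apriori} failed, this estimate and Rellich's theorem would give a nonzero $z\in L^2$, supported in $J$, with $(P+T)z=0$. Then $z=Rz$, so $z$ is smooth, and $\Dv z=0$ on $J$. After multiplication by a constant, $\re z$ has a positive maximum at a point of $J$. At that point $\re\Dv z>0$ by \eqref{eq:Mar}, a contradiction.

\emph{Step 2.} By \eqref{eq:calc}, $P^*QP+i\psi^2\partial_t\in\Op\Sigma^0$. For $z\in U$ we have $\langle-iz',z\rangle=2\A(z)$, so
$$
2\A(z)=\langle QPz,Pz\rangle+O(\|z\|_{H^\e}^2)=\langle Qg,g\rangle+O(\|g\|_1^2).
$$
The second equality uses $Pz=g-Tz$ and \eqref{eq:apriori}. By \eqref{eq:FI}, the kernel of $Q$ differs by a bounded function from
$$
i\,c(\sigma(t))\sgn(t-s)\,|t-s|^{2\sigma(t)-2},
$$
with $c(\cdot)$ as in \eqref{eq:AJ}. Replacing $\sigma(t)$ by $\sigma(s)$ in the coefficient, or in all or half of the exponent, causes an error $O\big(|t-s|^{2\mu_1-1}(1+|\log|t-s||)\big)$, which is bounded on $[a,b]^2$. Taking real parts, we obtain
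\begin{equation}
\label{eq:Avar}
\A(z)=\iint_{s<t}c(\sigma(t))\,(t-s)^{\sigma(s)+\sigma(t)-2}\im\big(\overline{g(s)}g(t)\big)\,ds\,dt+O(\|g\|_1^2).
\end{equation}

\emph{Step 3.} Write $g=\rho^\sigma e^{i\phi}$, with $\rho\ge0$ and $\phi$ real. Then $\rho\le|\Dv z|^{1/\sigma}$ on $[a,b]$ and $\int\rho\le1$. Put $\tilde g=\rho^{\sigma_*}e^{i\phi}$, so that $\|\tilde g\|_{1/\sigma_*}\le1$. Theorem~\ref{thm:main}, with $\alpha=\sigma_*$ and $\tau=1/2$, gives
\begin{equation}
\label{eq:frozen}
\iint_{s<t}c(\sigma_*)\,(t-s)^{2\sigma_*-2}\im\big(\overline{\tilde g(s)}\tilde g(t)\big)\,ds\,dt\le K(\sigma_*).
\end{equation}
Let $u=\rho(s)(t-s)$ and $v=\rho(t)(t-s)$. By the mean value theorem in the exponents, the integrands in \eqref{eq:Avar} and \eqref{eq:frozen} differ by at most
$$
\frac{\big|c(\sigma(t))u^{\sigma(s)}v^{\sigma(t)}-c(\sigma_*)u^{\sigma_*}v^{\sigma_*}\big|}{(t-s)^2}
\le C\big(\eta(s)+\eta(t)\big)\sum_{j,k=1}^2\rho(s)^{\mu_j}\rho(t)^{\mu_k}(t-s)^{\mu_j+\mu_k-2}.
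$$
Since $\eta\le1$, we have $\eta\rho^{\mu_j}\le(\eta\rho)^{\mu_j}$. By Theorem~\ref{thm:HLS}, the integral of the right-hand side is at most $C\sum_j(\int\eta\rho)^{\mu_j}\le C(\int\eta\rho)^{1/2}$. This completes the proof.
\end{proof}

\begin{theorem}
\label{thm:var}
For every $\ell>0$,
$$
\max_{t\in J}K(\sigma(t))\,\ell^{2\sigma(t)}\le\mathcal I(\ell)<\infty .
$$
If the set $\{\sigma=\sigma_-\}$ meets $J$ and has measure zero, then
$$
\lim_{\ell\to0}\ell^{-2\sigma_-}\,\mathcal I(\ell)=K(\sigma_-).
$$
If the set $\{\sigma=\sigma_+\}$ meets $J$ and has measure zero, then
$$
\lim_{\ell\to\infty}\ell^{-2\sigma_+}\,\mathcal I(\ell)=K(\sigma_+).
$$
\end{theorem}

\begin{proof}
Let $t_0$ be an interior point of $J$ and $\alpha=\sigma(t_0)$. By Theorem~\ref{thm:dido} there is $w\in C_c^\infty(\R)$ with $\int_\R|\DC^\alpha w|^{1/\alpha}<\ell$ and with $\A(w)$ as close to $K(\alpha)\ell^{2\alpha}$ as we wish. For small $r>0$, the loop $z(t)=w((t-t_0)/r)$ lies in $U$ and has the same area. Moreover,
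$$
\int_a^b|\Dv z|^{1/\sigma}dt
=\int_{(a-t_0)/r}^{(b-t_0)/r}\big|\big(\DC^{\sigma(t_0+ru)}w\big)(u)\big|^{1/\sigma(t_0+ru)}\,du
\longrightarrow\int_\R|\DC^\alpha w|^{1/\alpha}\,du
$$
as $r\to0$, because by \eqref{eq:Mar} the integrand is dominated by a multiple of $(1+|u|)^{-2}$. This proves the lower bound for interior points, and for the endpoints of $J$ by continuity.

For the upper bound, let $\sigma_*=\sigma_-$ if $\ell\le1$ and $\sigma_*=\sigma_+$ if $\ell>1$. With $\Lambda=|\log\ell|$ and $\eta=|\sigma-\sigma_*|$, we have $\ell^{\sigma-\sigma_*}=e^{-\Lambda\eta}$ in both cases. Given an admissible $z$, put $\rho=|\Dv z|^{1/\sigma}/\ell$ and $w=\ell^{-\sigma_*}z$. Then $\int\rho\le1$ and
$$
|\Dv w|=e^{-\Lambda\eta}\rho^\sigma,\qquad|\Dv w|^{1/\sigma}\le e^{-\Lambda\eta}\rho .
$$
Thus Lemma~\ref{lem:var} applies to $w$, and $\int\eta|\Dv w|^{1/\sigma}\le\min(1,1/\Lambda)$. From $\rho^\sigma\le1+\rho^{\sigma_+}$ and H\"older's inequality,
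$$
\|\Dv w\|_{L^1(a,b)}\le\int_a^be^{-\Lambda\eta}\,dt+\Big(\int_a^be^{-\Lambda\eta/(1-\sigma_+)}\,dt\Big)^{1-\sigma_+}=:\delta(\Lambda).
$$
Since $\A(z)=\ell^{2\sigma_*}\A(w)$, we conclude that
$$
\ell^{-2\sigma_*}\,\mathcal I(\ell)\le K(\sigma_*)+C\min(1,\Lambda^{-1/2})+C\,\delta(\Lambda)^2<\infty .
$$
If $\eta>0$ almost everywhere, then $\delta(\Lambda)\to0$ as $\Lambda\to\infty$. Together with the lower bound, this gives both limits.
\end{proof}

For instance, let $[a,b]=[0,1]$, $J=[1/8,7/8]$, $\gamma=(1/2,1/2)$ and $\sigma(t)=3/4+(\sin2\pi t)/12$. Then $\mathcal I(\ell)\sim K(2/3)\,\ell^{4/3}$ as $\ell\to0$, and $\mathcal I(\ell)\sim K(5/6)\,\ell^{5/3}$ as $\ell\to\infty$.

\section{Conclusion}

We have solved Dido's problem for the combined Caputo derivative of fixed order on the real line, for all weights and all orders in $(1/2,1)$, with the sharp constant and an explicit, essentially unique maximizer. The underlying inequality, Theorem~\ref{thm:main}, gives the sharp bound for the quadratic form of a fractional integral in every complex direction, including those in which the form is indefinite. For a variable order, the same constant governs the maximal area: the smallest order decides it for short curves and the largest order for long ones. This last result is asymptotic, and it assumes that the left and right orders are equal and depend only on the current time. We have not determined $\mathcal I(\ell)$ for intermediate lengths, nor treated unequal left and right orders.

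\begin{thebibliography}{99}

\bibitem{AFT}
R. Almeida, R. A. C. Ferreira and D. F. M. Torres,
Isoperimetric problems of the calculus of variations with fractional derivatives,
Acta Math. Sci. Ser. B 32 (2012), 619--630.

\bibitem{book}
R. Almeida, D. Tavares and D. F. M. Torres,
\emph{The Variable-Order Fractional Calculus of Variations}, Springer, 2019.

\bibitem{Bar}
C. B\"ar, Lower eigenvalue estimates for Dirac operators,
Math. Ann. 293 (1992), 39--46.

\bibitem{BKSZ}
O. F. Brevig, A. Kulikov, K. Seip and I. Zlotnikov,
Contractive Hardy--Littlewood inequalities in the Dirichlet range, preprint, 2025.

\bibitem{FI}
R. L. Frank and P. Ivanisvili,
Sharp comparison between the perimeter and its fractional analogue in two dimensions,
arXiv:2609.14513.

\bibitem{FL}
R. L. Frank and E. H. Lieb,
A new, rearrangement-free proof of the sharp Hardy--Littlewood--Sobolev inequality,
Oper. Theory Adv. Appl. 219 (2012), 55--67.

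\bibitem{Hijazi}
O. Hijazi,
A conformal lower bound for the smallest eigenvalue of the Dirac operator and Killing spinors,
Comm. Math. Phys. 104 (1986), 151--162.

\bibitem{Hor}
L. H\"ormander,
\emph{The Analysis of Linear Partial Differential Operators III}, Springer, 1985.

\bibitem{Hurwitz}
A. Hurwitz, Sur le probl\`eme des isop\'erim\`etres,
C. R. Acad. Sci. Paris 132 (1901), 401--403.

\bibitem{Kulikov}
A. Kulikov, Functionals with extrema at reproducing kernels,
Geom. Funct. Anal. 32 (2022), 938--949.

\bibitem{Lieb}
E. H. Lieb,
Sharp constants in the Hardy--Littlewood--Sobolev and related inequalities,
Ann. of Math. 118 (1983), 349--374.

\bibitem{LL}
E. H. Lieb and M. Loss, \emph{Analysis}, 2nd ed., Amer. Math. Soc., 2001.

\bibitem{LYYYZ}
X. Lin, D. Yang, S. Yang, W. Yuan and Y. Zhang,
A sharp planar fractional isoperimetric inequality, arXiv:2609.19052.

\bibitem{Llinares}
A. Llinares, Contractive inequalities between Dirichlet and Hardy spaces,
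arXiv:2209.14104.

\bibitem{Maalaoui}
A. Maalaoui, Conformal fractional Dirac operator and spinorial $Q$-curvature,
arXiv:2505.05706.

\bibitem{MT}
A. B. Malinowska and D. F. M. Torres,
Fractional calculus of variations for a combined Caputo derivative,
Fract. Calc. Appl. Anal. 14 (2011), 523--537.

\bibitem{DLMF}
F. W. J. Olver et al. (eds.),
\emph{NIST Handbook of Mathematical Functions}, Cambridge Univ. Press, 2010.

\bibitem{SKM}
S. G. Samko, A. A. Kilbas and O. I. Marichev,
\emph{Fractional Integrals and Derivatives}, Gordon and Breach, 1993.

\bibitem{SR}
S. G. Samko and B. Ross,
Integration and differentiation to a variable fractional order,
Integral Transform. Spec. Funct. 1 (1993), 277--300.

\bibitem{TAT}
D. Tavares, R. Almeida and D. F. M. Torres,
Constrained fractional variational problems of variable order,
IEEE/CAA J. Autom. Sinica 4 (2017), 80--88; arXiv:1606.07512.

\bibitem{UB}
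A. Unterberger and J. Bokobza,
Les op\'erateurs pseudo-diff\'erentiels d'ordre variable,
C. R. Acad. Sci. Paris 261 (1965), 2271--2273.

\end{thebibliography}

\end{document}
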